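\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs,array,float}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\An}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}

\title{Temporal Anchoring Without Contraction:\\
An Exact Gap Criterion for Finitely Many Projections\\
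and the Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point in a Hilbert space is projected repeatedly onto finitely many closed affine \emph{anchors} with a common point. Every anchor is used between consecutive \emph{events} $n_k$, and $n_{k+1}-n_k\le g(n_k)$ for a nondecreasing $g$. We prove that $g$ forces norm convergence for every finite family of anchors if and only if $\sum_n 1/(n\,g(n)^\theta)=\infty$ for every $\theta<1$. Thus gaps $O(\log n)$ always give convergence, while gaps $(\log n)^{1+\varepsilon}$ permit divergence. This locates the boundary between Sakai's bounded-gap theorem~\cite{sakai} and the divergent products of Paszkiewicz and of Kopeck\'a and M\"uller~\cite{pasz,km}. For $N$ anchors, the critical power of $\log n$ lies between $1+1/(N-3)$ and $1+O(N^{-1/2})$. The main tool is an \emph{alphabet compression} lemma. It shows that, for each $\delta>0$, a fixed number of reflections can carry a unit vector to its negative in $M$ steps whose squared lengths sum to $O(M^{-1+\delta})$. Even unlimited distinct reflections cannot do better than order $M^{-1}$.
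\end{abstract}

\section*{Executive Summary}
Alpay, Kilictas and Alakkad~\cite{aka} ask how often anchoring events must occur to keep an iteration convergent. Their answer requires a product of Lipschitz moduli to vanish. A projection onto an affine set with more than one point has modulus one, so that test says nothing when the anchors alone must produce convergence. We settle this case for arbitrary finite families. The main result, Theorem~\ref{thm:main}, is the equivalence
\[
\text{gaps $g$ force norm convergence for all finite families}
\iff \sum_{n}\frac1{n\,g(n)^{\theta}}=\infty\ \text{ for all }\theta\in(0,1).
\]
Convergence (Theorem~\ref{thm:conv}) follows from a displacement envelope (Lemma~\ref{lem:envelope}). Divergence (Theorem~\ref{thm:div}) is the harder direction. For it we treat products of operators as programs and compress their alphabets (Lemma~\ref{lem:compress}). This yields almost optimal programs over a bounded alphabet (Theorem~\ref{thm:flip}), which we glue together and convert into projections. All proofs are self-contained.

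\section{Preliminaries and Notation}
\textbf{Anchors and orbits.} Let $\An_1,\dots,\An_N$ be closed affine subspaces of a real Hilbert space $\HH$ with a common point. We translate that point to $0$, so the projections $P_a$ onto the anchors are linear. A \emph{schedule} is a sequence $(a_n)$ in $\{1,\dots,N\}$, and its orbits are given by $x_n=P_{a_n}x_{n-1}$. Logarithms are natural.

Each step $x_n-x_{n-1}$ is orthogonal to $\An_{a_n}$. Hence the \emph{energy} of a time interval satisfies
\begin{equation}\label{eq:energy}
\En(s,t):=\sum_{s<n\le t}\norm{x_n-x_{n-1}}^2=\norm{x_s}^2-\norm{x_t}^2 .
\end{equation}
For the same reason, if $x_s$ is within distance $d$ of every anchor, then
\begin{equation}\label{eq:inner}
|\ip{x_s}{x_t-x_s}|\le d\sum_{\min(s,t)<n\le\max(s,t)}\norm{x_n-x_{n-1}}\qquad\text{for all }t.
\end{equation}

\begin{definition}[Gap envelope]
Let $g:\mathbb N\to[1,\infty)$ be nondecreasing. A schedule \emph{has gaps $g$} if there are events $1\le n_1<n_2<\cdots$ such that $n_{k+1}-n_k\le g(n_k)$ and every index occurs in each block $(n_k,n_{k+1}]$.
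\end{definition}

For $\theta>0$, Cauchy condensation shows that $\sum_n 1/(n\,g(n)^\theta)$ and $\sum_j g(2^j)^{-\theta}$ converge or diverge together.

\begin{table}[H]
\centering
\caption{Recurring symbols.}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{2.4cm}>{\raggedright\arraybackslash}p{11.8cm}@{}}
\toprule
$N,\ n_k,\ g$ & Number of anchors, event times, gap envelope.\\
$\Delta_N(M)$ & Least constant such that $\norm{x_t-x_0}^2\le\Delta_N(M)\,\En(0,t)$ for all $t\le M$ and all orbits with at most $N$ anchors, in all Hilbert spaces.\\
$K,\ M,\ S$ & Bounds on the alphabet size, length and cost of a program (\S\ref{sec:programs}).\\
$B$ & Number of nested copies of a program (\S\ref{sec:compress}).\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work and Positioning}
Norm convergence holds for two subspaces (von Neumann~\cite{vn}), for periodic schedules (Halperin~\cite{halperin}) and for bounded gaps (Sakai~\cite{sakai}). Weak convergence holds for every schedule (Amemiya and Ando~\cite{aa}). Norm convergence can fail with five subspaces~\cite{pasz} and even with three~\cite{km,kp}. Those counterexamples do not aim at small gaps.

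Sakai asked for larger classes of convergent schedules. Melo, da Cruz Neto and de Brito~\cite{melo} introduced \emph{quasi-normal} schedules. In Thimm's formulation~\cite{thimm}, these contain disjoint complete blocks of one fixed length whose starting times $r_k$ satisfy $\sum 1/r_k=\infty$. Eskandari and Moslehian~\cite{em} study countable families. Our convergence theorem needs no complete blocks of bounded length, and we match it with a converse as $N\to\infty$. Comparing displacement with energy is Sakai's method; see also~\cite{kkm}.

Moving a vector along an arc with little loss, and gluing such motions along an orthonormal sequence, are ideas from~\cite{hundal,pasz,km,kp}. Reading an operator schedule as a program follows~\cite[\S9]{aka}. We also borrow devices from reversible and quantum computation: a quadratic cost that multiplies under composition~\cite{by}, a register that selects an operator~\cite{cw}, amplitude amplification with general phases~\cite{bhmt}, and approximate reflection by computing and uncomputing~\cite{bennett,mnrs}. The new step is Lemma~\ref{lem:compress}, which shrinks the alphabets of $B$ nested programs while paying the polynomial overhead only once.

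\section{Displacement Envelopes for Finitely Many Anchors}
Cauchy--Schwarz gives $\Delta_N(M)\le M$. Reusing anchors lowers the exponent. In this section and the next, $\lesssim$ hides constants depending only on $N$.

\begin{lemma}[Sublinear displacement]\label{lem:envelope}
For $N\ge2$ and $M\ge1$, we have $\Delta_N(M)\lesssim M^{1-2/N}$.
\end{lemma}

\begin{proof}
Consider $M$ steps of total energy $\En>0$. Suppose that some $x_s$ is within $d$ of every anchor. For each $t$, \eqref{eq:energy} and \eqref{eq:inner} give
\[
\norm{x_t-x_s}^2=\norm{x_t}^2-\norm{x_s}^2-2\ip{x_s}{x_t-x_s}\le\En+2d\sqrt{M\En}.
\]
Consequently
\begin{equation}\label{eq:central}
\norm{x_M-x_0}^2\le4\En+8d\sqrt{M\En}.
\end{equation}

For $N=2$, delete immediate repetitions, so that the schedule alternates. The case $M=1$ is trivial. Otherwise some step after the first has length at most $d=\sqrt{\En/(M-1)}$. Its starting point is within $d$ of both anchors, and \eqref{eq:central} gives $\Delta_2(M)\le16$.

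Let $N\ge3$, put $\beta=2/(N-1)$, and assume the claim for $N-1$. Cut the schedule greedily into $k$ maximal intervals, each using at most $N-1$ anchors. Put $m=M/k$. The induction hypothesis, Cauchy--Schwarz and concavity give
\begin{equation}\label{eq:first}
\norm{x_M-x_0}^2\lesssim k\,m^{1-\beta}\En=Mm^{-\beta}\En.
\end{equation}
If $k\ge2$, there are at least $k/3$ disjoint pairs of consecutive intervals, and each pair uses every anchor. Some pair has both length at most $6m$ and energy at most $6\En/k$. By induction, the state at its junction is within $d$ of every anchor, where $d^2\lesssim m^{1-\beta}\En/k$. Then \eqref{eq:central} gives
\begin{equation}\label{eq:second}
\norm{x_M-x_0}^2\lesssim m^{1-\beta/2}\En.
\end{equation}
If $k=1$, this already follows from \eqref{eq:first}. Finally,
\[
\min\{Mm^{-\beta},\,m^{1-\beta/2}\}\le M^{(2-\beta)/(2+\beta)}=M^{1-2/N}.\qedhere
\]
\end{proof}

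\section{Convergence with Growing Gaps}
\begin{theorem}[Summability test for $N$ anchors]\label{thm:conv}
Let $N\ge4$ and $\theta=1-1/(N-2)$, and assume $\sum_n1/(n\,g(n)^\theta)=\infty$. For every family of at most $N$ anchors and every schedule with gaps $g$, each orbit converges in norm to the projection of $x_0$ onto $\bigcap_a\An_a$.
\end{theorem}

\begin{proof}
After subtracting that projection, the whole orbit is orthogonal to $\bigcap_a\An_a$. For $j\ge0$ put
\[
g_j=g(2^{j+1}),\qquad \En_j=\En(2^j,2^{j+1}),\qquad
F_j=\sqrt{\En_j}\sum_{i=0}^j2^{(i-j)/2}\sqrt{\En_i}.
\]
Since $\sum\En_j<\infty$, Cauchy--Schwarz gives $\sum F_j<\infty$. We have $\sum g_j^{-\theta}=\infty$, and the indices with $g_j>2^{j-2}$ contribute only a finite amount to this sum. There is therefore a sequence of indices $j\to\infty$ along which
\[
g_j\le2^{j-2}\qquad\text{and}\qquad g_j^\theta F_j\to0.
\]

For large such $j$, the interval $(2^j,2^{j+1}]$ contains at least $2^{j-1}/g_j$ complete blocks, each of length at most $g_j$. One of them has energy at most $2^{1-j}g_j\En_j$. Inside it, take a shortest interval that uses every anchor. Its first and last indices each occur only once, so its remaining steps use at most $N-2$ anchors. By Lemma~\ref{lem:envelope}, it contains a state $x_{s_j}$ within $d_j$ of every anchor, where
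\[
d_j^2\lesssim g_j^{1-2/(N-2)}\cdot 2^{-j}g_j\En_j=2^{-j}g_j^{2\theta}\En_j\le g_j^\theta F_j\to0.
\]
Every weak cluster point of $(x_{s_j})$ thus lies in $\bigcap_a\An_a$ and is orthogonal to it. Hence $x_{s_j}\to0$ weakly. By \eqref{eq:inner},
\[
|\ip{x_{s_j}}{x_{s_j}-x_1}|\le d_j\sum_{i=0}^j2^{i/2}\sqrt{\En_i}\lesssim g_j^\theta F_j\to0.
\]
It follows that $\norm{x_{s_j}}\to0$. The norms $\norm{x_n}$ are nonincreasing, so $x_n\to0$.
\end{proof}

\paragraph*{Where it holds / where not}
No angle condition, compactness or strict contraction is assumed. The anchors must be affine, because \eqref{eq:inner} uses orthogonality of each step to its whole anchor.

\section{Reflection Programs: Lossless Computation}\label{sec:programs}
\begin{definition}[Programs and flips]
A \emph{program} is a sequence of reflections $R_t=I-2Q_t$, where each $Q_t$ is an orthogonal projection, possibly zero. The \emph{mirror} of $R_t$ is $\ker Q_t$. The distinct reflections are the \emph{letters}. The \emph{cost} of a run $y_t=R_ty_{t-1}$ is
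\[
\sum_t\norm{Q_ty_{t-1}}^2=\tfrac14\sum_t\norm{y_t-y_{t-1}}^2.
\]
A \emph{flip} is a finite program on a finite-dimensional space, together with a unit start vector $e$ whose run ends at $-e$.
\end{definition}

The reflection with mirror $\MM$ sends $y$ to $y'$ exactly when $y+y'\in\MM$ and $y-y'\perp\MM$. In particular, any two unit vectors are exchanged by some reflection. By Cauchy--Schwarz,
\begin{equation}\label{eq:trivial}
\text{a flip of length at most $M$ has cost at least $1/M$.}
\end{equation}

\begin{example}[Unrestricted alphabet]\label{ex:arc}
Divide a unit half circle into $k$ equal arcs and reflect each division point to the next. This flip has cost at most $\pi^2/(4k)$. For $L\ge1$, the choice $k=\lceil3L\rceil$ gives cost at most $1/L$ with at most $4L$ steps and letters.
\end{example}

\paragraph*{Substitution.}
Consider a flip on $X$ with projections $q_t$, states $u_t$, start vector $e$ and cost $S$. Let $Q$ be an orthogonal projection on $\HH$. Started at $y\otimes e\in\HH\otimes X$, the reflections $I-2Q\otimes q_t$ produce the states
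\begin{equation}\label{eq:subst}
(I-Q)y\otimes e+Qy\otimes u_t.
\end{equation}
This run ends at $(I-2Q)y\otimes e$ and costs $S\norm{Qy}^2$. We may thus substitute a flip for every step of a program. Lengths multiply, costs multiply, and alphabet sizes at most multiply.

\begin{lemma}[Slow periodic flip]\label{lem:slow}
For every positive multiple $m$ of $4$, there is a flip consisting of $m$ identical rounds of three reflections in which each round costs at most $110/m$.
\end{lemma}

\begin{proof}
Regard $\mathbb C^2$ as a real space and start at $(1,0)$. Put $\alpha=\pi/m$, and define $\sigma>0$ by $1-2\sigma^2=\cos\alpha-\sin\alpha$. Then $\sigma^2\le\alpha$. With $v=(\sigma,\sqrt{1-\sigma^2})$, a round applies the real reflections
\[
I-2vv^*,\qquad(\xi,\zeta)\mapsto(\xi,\bar\zeta),\qquad(\xi,\zeta)\mapsto(\xi,i\bar\zeta).
\]
Their product is the unitary $U=\operatorname{diag}(1,i)(I-2vv^*)$. It has trace $(1-i)(\cos\alpha-\sin\alpha)$ and determinant $-i$, so its eigenvalues are $\lambda_1=e^{i\alpha}$ and $\lambda_2=-ie^{-i\alpha}$. Hence $U^m=-I$. Moreover $|\lambda_1-\lambda_2|\ge\sqrt2$ and $|U_{21}|\le2\sigma$, so
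\[
|(U^k)_{21}|=|U_{21}|\,\frac{|\lambda_1^k-\lambda_2^k|}{|\lambda_1-\lambda_2|}\le3\sigma.
\]
The second coordinate therefore has modulus at most $3\sigma$ throughout the run. A round costs at most $(4\sigma)^2+2(3\sigma)^2\le34\pi/m$.
\end{proof}

\begin{lemma}[From reflections to anchors]\label{lem:convert}
Let $(y_t)$ be a finite or infinite run on $\HH$ of cost at most $S$. Each letter can be replaced by a fixed triple of orthogonal projections on a space containing $\HH$, so that the following holds. The orbit starting at $y_0$ has total energy at most $4S$, and after $3t$ steps it is within $\sqrt S$ of $y_t$.
\end{lemma}

\begin{proof}
Let $u_k=(\cos\frac{k\pi}3,\sin\frac{k\pi}3)$ and identify $\HH$ with $\HH\otimes u_0\subset\HH\otimes\R^2$. Replace $I-2Q$ by the projections
\[
(I-Q)\otimes I+Q\otimes u_ku_k^\top,\qquad k=1,2,3.
\]
Applied in this order, they send $x\in\HH$ to $(I-Q)x-\frac18Qx$. Let $x_t$ be the state after $t$ triples and put $d_t=x_t-y_t$. Then
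\[
(I-Q_t)d_t=(I-Q_t)d_{t-1},\qquad Q_td_t=-\tfrac18Q_td_{t-1}+\tfrac78Q_ty_{t-1}.
\]
Convexity of the squared norm gives
\[
\norm{d_t}^2+\tfrac78\norm{Q_td_{t-1}}^2\le\norm{d_{t-1}}^2+\tfrac78\norm{Q_ty_{t-1}}^2.
\]
Summing yields $\norm{d_t}^2\le S$ and $\sum_t\norm{Q_td_{t-1}}^2\le S$. By \eqref{eq:energy}, the energy is at most $\sum_t\norm{Q_tx_{t-1}}^2\le4S$.
\end{proof}

\section{Alphabet Compression and Almost Optimal Flips}\label{sec:compress}
We want to approach the bound \eqref{eq:trivial} with an alphabet that does not grow with $M$. The plan is to write the label of the current letter in binary on a register of very small amplitude. Each mirror then becomes an intersection of subspaces from a short list. Reading so faint a register costs a power of $M$. However, when $B$ copies of the program are nested, lengths and costs multiply while the reading overheads only add. The relative loss in the exponent is therefore $O(1/B)$.

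\begin{lemma}[Alphabet compression]\label{lem:compress}
Suppose a flip has at most $K$ letters, length at most $M$ and cost at most $S$, where $K\ge2$ and $M\ge100$. For every integer $1\le B\le M$ there is a flip with
\[
\text{letters}\le20B(B+\log K),\qquad
\text{length}\le(18M\log M)^BM^{51},\qquad
\text{cost}\le(2S)^BM^{51}.
\]
\end{lemma}

\begin{proof}
Let the given flip act on $X_0$ with start vector $e_0$. Label its distinct projections $q_b$ by strings $b\in\{0,1\}^n$, with $n\ge1$ as small as possible. Set $q_b=0$ for unused labels. Then $2^n\le2\min(K,M)$ and $9n\le18\log M\le M$.

\medskip\noindent\textbf{Step 1: an address register.}
Let $F$ have an orthonormal basis consisting of $f_*$ and the vectors $f_b$, $b\in\{0,1\}^n$. Put
\[
\varepsilon=M^{-2},\qquad\psi_b=\frac{f_*+\varepsilon f_b}{\sqrt{1+\varepsilon^2}},\qquad X=X_0\otimes F,\qquad e=e_0\otimes f_*.
\]
We use three kinds of reflections on $X$.
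\begin{itemize}
\item The \emph{load} step acts on $F$ by a fixed reflection exchanging $f_*$ and $\psi_{0\dots0}$.
\item An \emph{address} step fixes $f_*$ and permutes the $f_b$ by one of three involutions. One changes the first bit. The other two permute the bit positions, and their product is the cyclic shift. At most $3n$ address steps take any $\psi_b$ to any other.
\item The \emph{work} step with label $b$ has projection $q_b\otimes\psi_b\psi_b^\top$.
\end{itemize}
Begin with a load. For each step of the given flip, move to its address and apply its work step. Finally return to address $0\dots0$ and apply the load reflection again. This is a flip with start vector $e$ and length $M_1\le9nM\le M^2$. Each load or address step costs at most $\varepsilon^2$, so by \eqref{eq:trivial} the total cost is at most $2S$.

Write $p_t$ for the projection at step $t$ of this flip. Write $c_t+v_t$ and $c_t-v_t$ for the states before and after that step, so that $p_tc_t=0$ and $p_tv_t=v_t$. Expand $y\in X$ as $y^*\otimes f_*+\sum_by^b\otimes f_b$, and define
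\[
Ey=\varepsilon^{-1}\sum_bq_by^b\otimes(f_*+\varepsilon f_b).
\]
Then $Ee=0$ and $\norm E\le2\varepsilon^{-1}2^{n/2}\le M^3$. If $t$ is a work step with label $b$, set
\[
C_t=X_0\otimes\psi_b,\qquad E_t=E,\qquad\Pi_ty=y^*\otimes(f_*+\varepsilon f_b).
\]
For all other steps set $C_t=X$, $E_t=p_t$ and $\Pi_t=I$. The definitions give three properties.
\begin{enumerate}
\item[(a)] We have $c_t,v_t\in C_t$, and $E_t=p_t$ on $C_t$.
\item[(b)] The range of $\Pi_t$ is $C_t$. Also $\norm{\Pi_t}\le1+\varepsilon$ and $\ip{\Pi_ty}{e}=\ip ye$.
\item[(c)] Outside load steps, $E_t$ takes at most four values, and $E_te=0$. At load steps it is one fixed orthogonal projection.
\end{enumerate}

\medskip\noindent\textbf{Step 2: nesting, with new mirrors.}
Substitute this flip into itself to depth $B$. The result is a flip on $X^{\otimes B}$ of cost at most $(2S)^B$. Its steps are indexed, in lexicographic order, by tuples $\tau=(t_1,\dots,t_B)$. Fix $\tau$ and put $V_i=v_{t_1}\otimes\dots\otimes v_{t_i}$, with $V_0=1$. By \eqref{eq:subst}, step $\tau$ goes from $x(1)$ to $x(-1)$, where
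\[
x(\lambda)=\sum_{i=1}^BV_{i-1}\otimes c_{t_i}\otimes e^{\otimes(B-i)}+\lambda V_B.
\]

From now on, an operator defined on $X$ acts on the last factor of a tensor power. Every $x\in X^{\otimes B}$ has a unique orthogonal decomposition
\[
x=\sum_{i=1}^Bz_i\otimes e^{\otimes(B-i)},\qquad z_1\in X,\qquad z_i\in X^{\otimes(i-1)}\otimes e^\perp\quad(i\ge2).
\]
This decomposition does not depend on $\tau$. Define linear functions of $x$ by
\begin{equation}\label{eq:y}
y_1=z_1,\qquad y_{i+1}=(E_{t_i}y_i)\otimes e+z_{i+1},\qquad\Phi_\tau x=E_{t_B}y_B.
\end{equation}
Let $\CC_\tau$ be the subspace of those $x$ for which $y_i\in X^{\otimes(i-1)}\otimes C_{t_i}$ for every $i$. We claim that
\begin{align}
x(\lambda)\in\CC_\tau\quad\text{and}\quad\Phi_\tau x(\lambda)&=\lambda V_B&&(\lambda\in\R),\label{eq:claim1}\\
\ip x{V_B}&=\ip{\Phi_\tau x}{V_B}&&(x\in\CC_\tau).\label{eq:claim2}
\end{align}

For \eqref{eq:claim1}, define backwards $\lambda_B=\lambda$, $u_i=c_{t_i}+\lambda_iv_{t_i}$ and $\lambda_{i-1}=\ip{u_i}e$. Decomposing $x(\lambda)$ from its last factor gives $z_1=u_1$ and $z_i=V_{i-1}\otimes(u_i-\lambda_{i-1}e)$ for $i\ge2$. By (a), $u_i\in C_{t_i}$ and $E_{t_i}u_i=\lambda_iv_{t_i}$. Induction in \eqref{eq:y} now gives $y_i=V_{i-1}\otimes u_i$, which proves \eqref{eq:claim1}.

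For \eqref{eq:claim2}, let $x\in\CC_\tau$ and put $x^{(i)}=\sum_{k\le i}z_k\otimes e^{\otimes(i-k)}$. By (a),
\[
\ip{E_{t_i}y_i}{V_i}=\ip{p_{t_i}y_i}{V_i}=\ip{y_i}{V_i}.
\]
Comparing $x^{(i+1)}=x^{(i)}\otimes e+z_{i+1}$ with \eqref{eq:y} gives $\ip{x^{(i)}}{V_i}=\ip{y_i}{V_i}$ by induction. The case $i=B$ yields \eqref{eq:claim2}.

In $Y=X^{\otimes B}\oplus X^{\otimes B}$, define the mirrors
\[
\MM_\tau^\pm=\{(x,\pm\Phi_\tau x):x\in\CC_\tau\}.
\]
Reflection in $\MM_\tau^+$, followed by reflection in $\MM_\tau^-$, performs the moves
\[
(x(1),0)\ \longmapsto\ (x(0),V_B)\ \longmapsto\ (x(-1),0).
\]
Indeed, the midpoints $(x(\pm\frac12),\frac12V_B)$ lie in $\MM_\tau^\pm$ by \eqref{eq:claim1}, and the differences $(V_B,\mp V_B)$ are orthogonal to $\MM_\tau^\pm$ by \eqref{eq:claim2}. The two moves together cost $\norm{V_B}^2$. We obtain a flip on $Y$, called the \emph{ideal flip}, of length $M_2=2M_1^B$ and cost $S_2\le(2S)^B$.

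\medskip\noindent\textbf{Step 3: a short list of equations.}
For $1\le l\le n$ and $\beta\in\{0,1\}$, let $D_{l,\beta}$ be the orthogonal projection of $X$ onto the sum of the spaces $X_0\otimes f_b$ with $b_l\ne\beta$. Put $Dy=\sum_by^b-\varepsilon y^*$, so that $\norm D\le M$. For a work step $t$ with label $b$, the maps $D$ and $D_{l,b_l}$ vanish on $C_t$. Conversely,
\begin{equation}\label{eq:local}
\norm{y-\Pi_ty}\le(1+2^{n/2})\Big(\norm{Dy}+\sum_{l=1}^n\norm{D_{l,b_l}y}\Big).
\end{equation}
To see this, put $r^2=\sum_{b'\ne b}\norm{y^{b'}}^2$. Then $r^2\le\sum_l\norm{D_{l,b_l}y}^2$ and $\norm{y^b-\varepsilon y^*}\le\norm{Dy}+2^{n/2}r$. The same proof applies when $y$ has additional tensor factors.

Consequently $\MM_\tau^\pm$ is the intersection of the kernels of the following linear functions of $(x,w)\in Y$:
\begin{equation}\label{eq:list}
D_{l,b_l}y_i\quad(1\le l\le n),\qquad Dy_i,\qquad w\mp\Phi_\tau x.
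\end{equation}
Here $i$ ranges over the levels at which $t_i$ is a work step, and $b$ is the label of that step. One mirror uses at most $B(n+1)+1\le M^3$ kernels.

We count the functions \eqref{eq:list} over \emph{all} $\tau$. Since $D_{l,\beta}e=0$, we have $D_{l,\beta}y_i=D_{l,\beta}z_i$. The first kind therefore contributes at most $2nB$ functions. By (c), $E_{t_k}y_k=E_{t_k}z_k$ whenever $t_k$ is not a load. Thus the map $x\mapsto y_i$ is determined by the last such $k<i$, if there is one, and by the operator $E_{t_k}$. There are at most $4B$ possibilities for each $y_i$, and likewise at most $4B+1$ for $\Phi_\tau$. The total number of kernels is at most
\begin{equation}\label{eq:count}
2nB+4B^2+8B+2.
\end{equation}

In this description of $y_i$ and $\Phi_\tau$, every operator applied after $E_{t_k}$ is an orthogonal projection. These maps therefore have norm at most $BM^3\le M^4$, and every function in \eqref{eq:list} has norm at most $M^5$.

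\medskip\noindent\textbf{Step 4: errors add across levels.}
We show that a point $(x,w)$ within $\rho$ of each kernel defining $\MM_\tau^\pm$ satisfies
\begin{equation}\label{eq:regular}
\operatorname{dist}\big((x,w),\MM_\tau^\pm\big)\le M^{20}\rho.
\end{equation}
It is essential that the exponent does not depend on $B$.

Each expression in \eqref{eq:list} has norm at most $M^5\rho$ at this point. Hence \eqref{eq:local} gives $r_i:=\norm{y_i-\Pi_{t_i}y_i}\le M^7\rho$ for every $i$. Define
\[
\hat y_1=\Pi_{t_1}y_1,\qquad\hat y_{i+1}=\Pi_{t_{i+1}}\big((p_{t_i}\hat y_i)\otimes e+z_{i+1}\big).
\]
By (b), the vector $\hat z_{i+1}:=\hat y_{i+1}-(p_{t_i}\hat y_i)\otimes e$ lies in $X^{\otimes i}\otimes e^\perp$. Together with $\hat z_1:=\hat y_1$, these vectors are the components of some $\hat x\in X^{\otimes B}$. By (a), the recursion \eqref{eq:y} for $\hat x$ returns the vectors $\hat y_i$. Thus $\hat x\in\CC_\tau$.

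Put $d_i=\norm{\hat y_i-y_i}$. Again by (a),
\[
p_{t_i}\hat y_i-E_{t_i}y_i=p_{t_i}(\hat y_i-y_i)+(p_{t_i}-E_{t_i})(y_i-\Pi_{t_i}y_i).
\]
The large operator $E_{t_i}$ acts here only on the local error. We get $d_1=r_1$ and
\[
d_{i+1}\le(1+\varepsilon)(d_i+2M^3r_i)+r_{i+1}\le(1+\varepsilon)d_i+M^{11}\rho.
\]
Since $B\le M$ and $(1+\varepsilon)^B\le2$, every $d_i$ is at most $M^{13}\rho$. Each $\hat z_i-z_i$ is an orthogonal projection of $\hat y_i-y_i$, so $\norm{\hat x-x}\le M^{14}\rho$. Finally, $\norm{w\mp\Phi_\tau\hat x}\le M^5\rho+M^{18}\rho$. The point $(\hat x,\pm\Phi_\tau\hat x)$ proves \eqref{eq:regular}.

\medskip\noindent\textbf{Step 5: reflecting in an intersection.}
Let $\MM$ be a mirror of the ideal flip. Let $P_1,\dots,P_s$, where $s\le M^3$, be the orthogonal projections onto its defining kernels, and put $T=P_s\cdots P_1$. The distance from any $v$ to each of these kernels is at most $\big(s(\norm v^2-\norm{Tv}^2)\big)^{1/2}$, by \eqref{eq:energy} and Cauchy--Schwarz. So \eqref{eq:regular} gives
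\[
\norm{Tv}^2\le(1-M^{-43})\norm v^2\qquad(v\perp\MM).
\]
The space $\MM^\perp$ is invariant under $T$, and $\log M_2\le M^2$. With $k=\lceil4M^{45}\rceil$, we obtain
\begin{equation}\label{eq:decay}
\norm{T^kv}\le M_2^{-2}\norm v\qquad(v\perp\MM).
\end{equation}

Tensor $Y$ with a tape having orthonormal basis $h_*,h_1,\dots,h_J$, where $J=\lceil M^{49}\rceil\ge sk$. Let $\Sigma$ exchange $h_*$ and $h_1$ and fix the other basis vectors. We use the following letters:
\begin{itemize}
\item $P\otimes I+(I-P)\otimes\Sigma$, for the projection $P$ onto each kernel counted in \eqref{eq:count};
\item two involutions of the tape basis that fix $h_*$ and whose product cyclically shifts $h_1,\dots,h_J$;
\item the reflection $Z$ that fixes $Y\otimes h_*$ and negates its orthogonal complement.
\end{itemize}
Let $W$ be the program that goes through the $sk$ factors of $T^k$, applying the corresponding letter and then shifting the tape. On input $v\otimes h_*$, the cell $h_1$ is empty before each exchange. The $h_*$-component of $W(v\otimes h_*)$ is therefore $T^kv$, and
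\[
W^{-1}ZW(v\otimes h_*)=-v\otimes h_*+2W^{-1}(T^kv\otimes h_*).
\]
The inverse $W^{-1}$ is the same program read backwards. Every letter in $W^{-1}ZW$ fixes $\MM\otimes h_*$ pointwise. By \eqref{eq:decay}, this program reproduces reflection in $\MM$ with error at most $2M_2^{-2}$ on unit vectors of $Y\otimes h_*$. Its length is at most $6J+1\le M^{50}$.

Replace every step of the ideal flip in this way. All letters are isometries, so the accumulated error never exceeds $2/M_2$. Consider an ideal step $c+v\mapsto c-v$. During its replacement, the actual state stays within $\norm v+2/M_2$ of the fixed vector $c\otimes h_*$. Each letter then costs at most $(\norm v+2/M_2)^2$. By \eqref{eq:trivial}, the total cost is at most
\[
2M^{50}(S_2+4/M_2)\le10M^{50}S_2.
\]
One further reflection, of cost at most $M_2^{-2}\le S_2$, sends the final state exactly to the negative of the start vector.

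The resulting flip has cost at most $(2S)^BM^{51}$ and length at most $2(9nM)^BM^{50}+1$. It has at most $2nB+4B^2+8B+6\le20B(B+\log K)$ letters. These imply the stated bounds.
\end{proof}

\begin{theorem}[Almost optimal flips over a bounded alphabet]\label{thm:flip}
For every integer $B\ge300$ and all sufficiently large $M$, there is a flip with at most $60B^2$ letters, length at most $M$, and cost at most $M^{-1+414/B}$.
\end{theorem}

\begin{proof}
Say that a flip has \emph{type} $(K,L,\delta)$ if it has at most $K$ letters, length at most $L^{1+\delta}$ and cost at most $L^{-1+\delta}$. Suppose that $0\le\delta\le1$, that $b\ge300$ is an integer, and that $\log L\ge b^2$. Then $36\log L\le\exp\sqrt{\log L}\le L^{1/b}$. Lemma~\ref{lem:compress}, with length bound $L^{1+\delta}\le L^2$ and depth $b$, transforms
\begin{equation}\label{eq:type}
(K,L,\delta)\quad\text{into}\quad\big(20b(b+\log K),\ L^b,\ \delta+103/b\big).
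\end{equation}

Given $L_0$, put $B_d=2^dB$ and $L_{d+1}=L_d^{1/B_d}$. Let $r$ be the first index with $\log L_r<B_r^3$. For large $L_0$ we have $r\ge2$. For every $d<r$ we have $\log L_{d+1}\ge B_d^2$.

Example~\ref{ex:arc} supplies a flip of type $(4L_r,L_r,1/B)$. Apply \eqref{eq:type} with $b=B_{r-1},\dots,B_0$ in turn. The third parameter never exceeds
\[
\frac1B+\sum_{d\ge0}\frac{103}{B_d}=\frac{207}B<1.
\]
Let $K_d$ be the alphabet bound obtained at scale $L_d$. The first application gives
\[
K_{r-1}\le20B_{r-1}\big(B_{r-1}+8B_{r-1}^3+2\big)\le\exp(B_{r-1}).
\]
Whenever $K_{d+1}\le\exp(B_{d+1})$, the next application gives $K_d\le60B_d^2\le\exp(B_d)$. We thus reach type $(60B^2,L_0,\delta)$ with $\delta=207/B$. Take $L_0=M^{1/(1+\delta)}$ and use $(1-\delta)/(1+\delta)\ge1-2\delta$.
\end{proof}

\begin{corollary}[The displacement exponent tends to one]\label{cor:disp}
There is an absolute constant $C$ such that, for every $N\ge2$ and all large $M$,
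\[
M^{1-C/\sqrt N}\le\Delta_N(M)\le C_N\,M^{1-2/N},
\]
where $C_N$ depends only on $N$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:convert} to a flip with $K$ letters, length $M$ and cost $S\le1$. The orbit has displacement at least $2-\sqrt S\ge1$, so $\Delta_{3K}(3M)\ge1/(4S)$. Use Theorem~\ref{thm:flip} with $B=\lfloor\sqrt{N/180}\rfloor$. Enlarging $C$ absorbs constant factors, and covers small $N$ because $\Delta_N\ge1$. The upper bound is Lemma~\ref{lem:envelope}.
\end{proof}

\paragraph*{Where it holds / where not}
The number of letters is independent of $M$. The letters themselves, and the dimension of the space, depend on $M$. The numerical constants have not been optimized.

\section{Divergence with Nearly Logarithmic Gaps}
\begin{theorem}[Divergent schedules within a prescribed envelope]\label{thm:div}
Let $B>414$ be an integer, put $\theta=1-414/B$, and assume $\sum_n1/(n\,g(n)^\theta)<\infty$. Then there are $1620B^2$ closed linear anchors in a separable Hilbert space, and a schedule with gaps $g$, for which some orbit does not converge in norm.
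\end{theorem}

\begin{proof}
Put $K=60B^2$, $M_j=\lfloor g(2^j)/45\rfloor$ and $m_j=2^{j+2}$. The hypothesis forces $M_j\to\infty$, and we use only large $j$. By Theorem~\ref{thm:flip}, choose a flip with at most $K$ letters, length at most $M_j-K$ and cost $S_j\le(M_j-K)^{-\theta}$. Then $\sum_jS_j<\infty$. Label its letters by elements of $\{1,\dots,K\}$, and append an identity step for each unused label.

\medskip\noindent\textbf{Modules.}
Substitute this flip into the slow flip of Lemma~\ref{lem:slow} with $m_j$ rounds. Call the result \emph{module $j$}. It has $3K$ labels. Each round uses all of them, has length at most $3M_j$, and costs at most $110S_j/m_j$.

Take an orthonormal sequence $(e_j)$ and put $\xi_j=(e_j-e_{j+1})/\sqrt2$. Realize module $j$ on $X_j=\R\xi_j\oplus Z_j$ with start vector $\xi_j$. Here the finite-dimensional spaces $Z_j$ are orthogonal to one another and to every $e_i$. Extend the reflections of the module by the identity on $X_j^\perp$. The complete module then sends $e_j$ to $e_{j+1}$ through unit vectors of
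\[
U_j=\operatorname{span}(e_j,e_{j+1})\oplus Z_j.
\]

The spaces $X_j$ with $j$ in one residue class modulo $3$ are mutually orthogonal. For each class and each label, form the direct sum of the corresponding reflections, extended by the identity. This gives $9K$ global letters. If $|i-j|\le1$, then $U_j+X_i$ is orthogonal to every $X_k$ with $k\equiv i\pmod3$ and $k\ne i$. On $U_j+X_i$, the global letters of the class of $i$ therefore act exactly as the letters of module $i$.

\medskip\noindent\textbf{Schedule.}
Stage $j$ consists of $m_j$ blocks. Each block performs, in order:
\begin{enumerate}
\item one round of module $j$;
\item one round of module $j-1$, followed by the same letters in reverse order;
\item one round of module $j+1$, followed by the same letters in reverse order.
\end{enumerate}
Parts 2 and 3 return the state to where it was. Hence stage $j$ sends $e_j$ to $e_{j+1}$. Every block uses all $9K$ global labels and has length at most $15M_{j+1}$.

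The projection of a unit vector of $U_j$ onto $X_{j\pm1}$ is $\lambda\xi_{j\pm1}$ for some $|\lambda|\le1$. Each of parts 2 and 3 thus costs at most twice the first round of its module. The cost of stage $j$ is at most
\[
110\,m_j\Big(\frac{S_j}{m_j}+\frac{2S_{j-1}}{m_{j-1}}+\frac{2S_{j+1}}{m_{j+1}}\Big)=110\,(S_j+4S_{j-1}+S_{j+1}).
\]
Start at $e_{j_0}$ and run stages $j_0,j_0+1,\dots$, with $j_0$ so large that the total cost is at most $1/16$.

\medskip\noindent\textbf{Projections.}
Lemma~\ref{lem:convert} converts this run into an orbit for $27K=1620B^2$ anchors. At the start of stage $j$, the orbit is within $1/4$ of $e_j$. It is therefore not Cauchy.

Take as events the block boundaries from stage $j_0+1$ onwards. Every block uses every anchor. A block of stage $j>j_0$ starts at a time $n_k\ge m_{j-1}=2^{j+1}$, and its length is at most $45M_{j+1}\le g(2^{j+1})\le g(n_k)$. So the schedule has gaps $g$.
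\end{proof}

\paragraph*{Where it holds / where not}
The anchors are fixed for all time, and every step is an exact orthogonal projection. Infinite dimension is necessary, since the orbit converges weakly by~\cite{aa}.

\section{Scheduling Patterns: The Exact Criterion}
\begin{theorem}[Exact gap criterion]\label{thm:main}
For a nondecreasing $g:\mathbb N\to[1,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] In every real Hilbert space, for every finite family of closed affine anchors with a common point, every orbit of every schedule with gaps $g$ converges in norm.
\item[(ii)] $\displaystyle\sum_{n\ge1}\frac1{n\,g(n)^\theta}=\infty$ for every $\theta\in(0,1)$.
\end{enumerate}
When these hold, the limit is the point of the intersection nearest to $x_0$.
\end{theorem}

\begin{proof}
Under (ii), Theorem~\ref{thm:conv} applies to every $N$. If the series converges for some $\theta\in(0,1)$, choose $B$ with $1-414/B\ge\theta$ and apply Theorem~\ref{thm:div}.
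\end{proof}

\begin{corollary}[Logarithmic threshold]\label{cor:log}
Let $p_N$ be the supremum of those $p\ge0$ for which gaps $O((\log n)^p)$ force norm convergence for all families of at most $N$ anchors. There is an absolute constant $C$ such that, for all large $N$,
\[
1+\frac1{N-3}\ \le\ p_N\ \le\ 1+\frac C{\sqrt N}.
\]
Gaps $O((\log n)^p)$ force norm convergence for all finite families exactly when $p\le1$.
\end{corollary}

\begin{proof}
The series $\sum_{n\ge2}1/(n(\log n)^{p\theta})$ diverges exactly when $p\theta\le1$. Apply Theorem~\ref{thm:conv}, and Theorem~\ref{thm:div} with $B=\lfloor\sqrt{N/1620}\rfloor$.
\end{proof}

\noindent\textbf{Periodic.} Constant envelopes satisfy (ii). This recovers the convergence theorems of Halperin and Sakai.

\smallskip\noindent\textbf{Random (i.i.d.).} If each index has positive probability, the time needed to see every index has an exponential tail. By Borel--Cantelli, the schedule almost surely has gaps $O(\log n)$. Corollary~\ref{cor:log} shows that this property alone forces convergence, and that no larger power of $\log n$ does so for all $N$.

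\smallskip\noindent\textbf{Adversarial.} The adversarial example in~\cite[\S10]{aka} uses an expansive drift. Theorem~\ref{thm:div} needs no drift: for each $\varepsilon>0$, a suitable finite family diverges under a schedule with gaps $O((\log n)^{1+\varepsilon})$.

\paragraph*{Where it holds / where not}
The criterion characterizes envelopes. An individual schedule with much larger gaps may still converge. For a fixed $N$, the value of $p_N$ is only bounded here, not determined.

\section{Evidence Map}
\begin{table}[H]
\centering
\caption{Assumptions and proof devices for the main results.}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{2.5cm}>{\raggedright\arraybackslash}p{5.6cm}>{\raggedright\arraybackslash}p{6.6cm}@{}}
\toprule
\textbf{Result} & \textbf{Assumption} & \textbf{Proof device}\\
\midrule
Theorem~\ref{thm:conv} & series diverges at $\theta=1-1/(N-2)$ & Lemma~\ref{lem:envelope} on a block of low energy\\[2pt]
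Lemma~\ref{lem:compress} & any flip, $B\le M$ & address register, nesting, estimate \eqref{eq:regular}\\[2pt]
Theorem~\ref{thm:flip} & $B\ge300$, $M$ large & repeated compression with summable losses\\[2pt]
Theorem~\ref{thm:div} & series converges at $\theta=1-414/B$ & modules glued modulo $3$, then Lemma~\ref{lem:convert}\\[2pt]
Theorem~\ref{thm:main} & $g$ nondecreasing & Theorems~\ref{thm:conv} and~\ref{thm:div}\\
\bottomrule
\end{tabular}
\end{table}

\section*{Future Work}
\textbf{Dependence on $N$.} The order of $p_N-1$ lies between $N^{-1}$ and $N^{-1/2}$. The square root comes from the $4B^2$ equations $Dy_i=0$ in \eqref{eq:count}.\\
\textbf{Small families.} Theorem~\ref{thm:conv} gives $p_4\ge2$, while $p_N<2$ for large $N$. Our constants do not identify the first $N$ with $p_N<2$.\\
\textbf{Individual schedules.} It remains to describe which single schedules converge for every choice of anchors.

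\end{document}
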